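# Marginal Invariance of Distance Dependent Chinese Restaurant Processes: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Blei and Frazier's characterization of the marginally invariant distance dependent Chinese restaurant processes. We assign weights to tables and compare odds, so that normalizing constants never have to be computed. The result is one identity for three customers, valid for all distances. The necessary conditions for sequential and for general distances each follow from it by a single substitution. The same comparison also characterizes marginal invariance for one fixed set of distances.

## 1 Introduction

The Chinese restaurant process (CRP) is the prior over partitions that underlies Dirichlet process mixtures (Antoniak, 1974; Pitman, 2006). One of its conveniences is *marginal invariance*: seating a customer and then ignoring him is equivalent to never admitting him. The distance dependent CRP of Blei and Frazier (2011) lets clustering depend on time, space, or a network, and usually loses this property.

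The main theorem of Blei and Frazier says exactly when the property survives. Over sequential distances, it survives only for decay functions that produce independent copies of the traditional CRP. Over all distances, it survives only for the zero decay function.

In this paper, we give a simpler proof of the whole theorem. The key is to work with unnormalized weights of tables. If $h_{ij}$ is the weight of the table $\{i,j\}$, then marginal invariance forces

$$h_{23}\,(h_{12}-h_{13})=0 .$$

For sequential distances, this makes the decay function periodic unless it vanishes away from zero, and a monotone periodic function is constant. For general distances, it would force a pair who can link in both directions to weigh the same as a pair who can link in only one.

**Related work.** The closest work, and the only earlier proof that we know, is Appendix A of Blei and Frazier (2011). For sequential distances, they equate two rational expressions, clear denominators in two different configurations, and exclude window decays by a separate contradiction. For general distances, they solve a new rational equation and use a fourth customer to eliminate its root $f(0)=\alpha/\sqrt2$. The identity above replaces all of these calculations. We take from them the idea of testing three customers on a time line. Our proof of sufficiency is their grouping argument, together with the classical proof that the traditional CRP is marginally invariant.

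Distributions that factor over clusters are the product partition models of Hartigan (1990). Using consistency to constrain such factors is familiar from the exchangeable setting, where a factor depends only on the size of its cluster; see Kerov (2005) and Gnedin and Pitman (2005, Lemma 2). We apply that idea to factors that depend on the cluster's members, and we need none of their results. Foti and Williamson (2012) survey non-exchangeable priors, and Gershman et al. (2011) discuss marginal invariance for the related latent feature model.

Section 2 defines the model. Section 3 states the theorem and derives the identity, and Section 4 comments on the argument. Appendix A completes the proof. Appendix B gives the extension to fixed distances, which the proof does not use.

## 2 Distance dependent CRPs

In the traditional CRP with concentration $\theta>0$, customers arrive one at a time. The $m$th arrival joins a given table of $b$ customers with probability $b/(\theta+m-1)$, and opens a new table with probability $\theta/(\theta+m-1)$. Multiplying these probabilities gives the formula of Ewens (1972) for a partition $\pi$ of $n$ customers,

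$$p(\pi)=\frac{\prod_{T\in\pi}\theta\,(|T|-1)!}{\theta(\theta+1)\cdots(\theta+n-1)}. \tag{1}$$

The distance dependent CRP on customers $1,\dots,N$ is specified by a number $\alpha>0$, distances $d_{ij}\in[0,\infty]$ for $i\ne j$, and a decay function $f$. Define link weights

$$w_{ii}=1,\qquad w_{ij}=f(d_{ij})/\alpha\quad (i\neq j).$$

When the set of customers present is $S$, each $i\in S$ independently links to one $c_i\in S$, choosing $j$ with probability proportional to $w_{ij}$. The tables are the connected components of the links, with directions ignored. We write $P_S$ for the law of this partition of $S$.

**Decay functions and distances.** We use the assumptions of Blei and Frazier. The function $f:[0,\infty]\to[0,\infty)$ is non-increasing, with $f(\infty)=0$. Distances may be asymmetric, and they are *sequential* if $d_{ij}=\infty$ whenever $j>i$. Writing $\bar d_{ij}=\min(d_{ij},d_{ji})$, we require a *relaxed triangle inequality*: on distinct customers, each of the relations $\bar d_{ij}=0$ and $\bar d_{ij}<\infty$ is transitive.

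**Marginal invariance.** The model is *marginally invariant* if, whenever $S\subset S'$, restricting a draw from $P_{S'}$ to $S$ gives a draw from $P_S$. When this is required over all distances, or over all sequential distances, it is equivalent to invariance under the removal of one customer, because customers can be removed one at a time.

The traditional CRP has this property. Eq. (1) does not involve the order of arrival, so we may let the members of $S$ arrive first, and later arrivals do not change how they are partitioned. It follows that independent CRPs on fixed disjoint groups of customers are also marginally invariant.

## 3 Marginal invariance

We prove the following result, which consists of Corollaries 1 and 2 of Blei and Frazier (2011).

**Theorem.** *Fix $\alpha>0$ and a decay function $f$.*

1. *Marginal invariance holds for every set of sequential distances if and only if $f(d)=a\,1[d\in A]$, where $a>0$ and $A$ is $\emptyset$, $\{0\}$, or $[0,\infty)$.*
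2. *Marginal invariance holds for every set of distances if and only if $f=0$.*

**Table weights.** The probability of a configuration of links is proportional to its weight $\prod_i w_{ic_i}$. Let $h(T)$ be the total weight of the configurations on a set $T$ that connect it into one table. A configuration produces the partition $\pi$ exactly when it consists of one such configuration on each $T\in\pi$. Therefore

$$P_S(\pi)\propto\prod_{T\in\pi}h(T), \tag{2}$$

where $h(T)$ does not depend on $S$. A table of one has weight $1$. A table of two arises when one customer links to the other or both do, so its weight is

$$h_{ij}=w_{ij}+w_{ji}+w_{ij}w_{ji}. \tag{3}$$

We will not need to evaluate the weight of any larger table.

**Three customers.** By Eq. (2), the five partitions of $\{1,2,3\}$ have weights $1$, $h_{12}$, $h_{13}$, $h_{23}$, and $h_{123}=h(\{1,2,3\})$. The odds that customers 1 and 2 sit together are thus

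$$h_{12}\quad\text{if 3 is absent},\qquad\qquad \frac{h_{12}+h_{123}}{1+h_{13}+h_{23}}\quad\text{if 3 is present}.$$

Under marginal invariance these agree, so $h_{123}=h_{12}(h_{13}+h_{23})$. Exchanging the roles of 2 and 3 gives $h_{123}=h_{13}(h_{12}+h_{23})$. Subtracting, we find that marginal invariance implies

$$h_{23}\,(h_{12}-h_{13})=0. \tag{4}$$

This holds for any distances and any labeling of the three customers. Appendix A reads off both necessary conditions from it.

## 4 Discussion

We have reduced both necessity arguments to Eq. (4). The saving comes from removing two different customers in turn, which cancels the only complicated quantity, $h_{123}$.

The identity also shows which distances to test. It says nothing when all distances are equal, and this is the configuration in which the original proof of part 2 needs a fourth customer. Since the theorem ranges over asymmetric distances, we can choose unequal pair weights, and three customers are then enough.

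## Appendix A: Proof of the characterization

### A.1 Sequential Distances

We begin with sufficiency.

**Proposition 1.** *Let the distances be sequential, and let $f(d)=a\,1[d\in A]$ with $a>0$ and $A\in\{\emptyset,\{0\},[0,\infty)\}$. Then "$i=j$ or $\bar d_{ij}\in A$" is an equivalence relation. The model seats its classes by independent CRPs with concentration $\alpha/a$, and it is marginally invariant.*

*Proof.* The relation is reflexive and symmetric. Transitivity is trivial for $A=\emptyset$, and otherwise it is the relaxed triangle inequality.

For $j<i$ we have $\bar d_{ij}=d_{ij}$. So, whichever customers are present, each gives weight $1$ to himself, weight $a/\alpha$ to each earlier member of his class, and weight $0$ to everyone else. The classes are therefore seated independently. Within a class, an arrival joins a given table of $b$ customers or opens a new one in the ratio $b:\alpha/a$. This is the CRP with concentration $\alpha/a$, and Section 2 shows that independent CRPs are marginally invariant. ∎

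Necessity is our first substitution in Eq. (4).

**Proposition 2.** *If marginal invariance holds for every set of sequential distances, then $f$ has the form given in Proposition 1.*

*Proof.* For $s,t\in[0,\infty)$, take the sequential distances $d_{21}=s$, $d_{32}=t$, $d_{31}=s+t$. These are the gaps between the times $0,s,s+t$, so they satisfy the relaxed triangle inequality. By Eq. (3), $h_{ij}=f(d_{ij})/\alpha$ for $j<i$, and Eq. (4) becomes

$$f(t)\,\bigl(f(s)-f(s+t)\bigr)=0 .$$

If $f(t)>0$ for some $t>0$, then $f$ has period $t$ on $[0,\infty)$. Being monotone, it is a positive constant there, and $A=[0,\infty)$. Otherwise $f$ vanishes away from $0$, and $A$ is $\{0\}$ or $\emptyset$. ∎

Propositions 1 and 2 together prove part 1 of the theorem.

### A.2 General Distances

For the second substitution, we let the first two customers link in both directions.

**Proposition 3.** *If marginal invariance holds for every set of distances, then $f=0$.*

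*Proof.* For $t\in[0,\infty)$, take $d_{12}=d_{21}=d_{31}=d_{32}=t$ and $d_{13}=d_{23}=\infty$. Every $\bar d_{ij}$ equals $t$, so the relaxed triangle inequality holds. With $w=f(t)/\alpha$, Eq. (3) gives $h_{13}=h_{23}=w$ and $h_{12}=2w+w^2$. Eq. (4) becomes $w^2(1+w)=0$. Since $w\ge 0$, we have $f(t)=0$. ∎

Conversely, if $f=0$ then everyone sits alone, whoever is present, and the model is marginally invariant. This proves part 2 and completes the proof of the theorem.

## Appendix B: Marginal invariance for fixed distances

The theorem concerns decay functions that are invariant over a whole class of distances. Our argument also identifies the invariant models when the distances are fixed, whether or not they are sequential.

**Proposition 4.** *Fix $\alpha$, $f$, and any distances. The model is marginally invariant if and only if the customers can be divided into groups $B$, with parameters $\theta_B>0$, so that every $P_S$ seats the sets $B\cap S$ by independent CRPs with concentrations $\theta_B$.*

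*Proof.* Sufficiency was shown in Section 2, so suppose the model is marginally invariant. By Eq. (4), for distinct $i,j,k$,

$$h_{jk}>0\quad\Longrightarrow\quad h_{ij}=h_{ik}.$$

Hence "$i=j$ or $h_{ij}>0$" is an equivalence relation, and we take its classes as the groups. Two overlapping pairs in a group $B$ have equal weight, so all pairs in $B$ have a common weight, which we call $1/\theta_B$. If $B$ has one member, set $\theta_B=1$.

Now take a nonempty set $T$ and a customer $k\notin T$. Divide the probability that the members of $T$ all sit together by the probability that they all sit apart. By Eq. (2), this ratio is

$$h(T)\quad\text{under }P_T,\qquad\qquad \frac{h(T)+h(T\cup\{k\})}{1+\sum_{i\in T}h_{ik}}\quad\text{under }P_{T\cup\{k\}}.$$

The two values agree, so

$$h(T\cup\{k\})=h(T)\sum_{i\in T}h_{ik}.$$

A set that meets two groups can be built up from a pair of weight $0$, so it has weight $0$. For $T\subset B$, induction gives $h(T)=\theta_B^{-|T|}\cdot\theta_B\,(|T|-1)!$. In Eq. (2), the first factors multiply to $\prod_B\theta_B^{-|B\cap S|}$, which does not depend on $\pi$. Thus $P_S$ is the product over groups of the distributions in Eq. (1). ∎
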